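# Identifying confounders exactly when the additive noise terms are dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

Two observed variables are modelled as a point on a hidden curve plus additive noise. Janzing, Peters, Mooij and Schölkopf showed that the noise moments can be recovered approximately when the curve is much larger than the noise. Later work made the recovery exact by exploiting the independence of the two noise terms. We prove exact identifiability without this independence. For a compactly supported smooth confounder and an explicit generic class of curves, which includes all graphs of non-vanishing curvature, the observed distribution determines the curve, the distribution of the confounder and the joint distribution of the noise. It suffices that the noise has all moments and either has a characteristic function without zeros or lies below a fixed positive level. Under the first alternative, the number of confounders and a linear direct effect are identifiable as well.

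## 1 Introduction

To tell a hidden common cause from a direct influence, Janzing et al. [2009] introduced the model of confounders with additive noise (CAN). When the first mechanism is invertible, it reads

$$X=T+N_X,\qquad Y=v(T)+N_Y, \tag{1}$$

with $T,N_X,N_Y$ jointly independent. Their Theorem 1 treats invertible $v$ and noise with all moments. If the curve $(t,v(t))$ is magnified by a factor $\ell$ while the noise stays fixed, the noise moments can be computed up to an error that vanishes as $\ell\to\infty$.

Exact results have appeared since. Schennach and Hu [2013] identify (1) outside a parametric family, assuming regularity and non-vanishing characteristic functions. Gassiat et al. [2022] allow arbitrary laws of $N_X$ and $N_Y$ when $(T,v(T))$ has tails lighter than Gaussian, and Capitao-Miniconi et al. [2023] extend this to general supports. All of these results require $N_X\perp\!\!\!\perp N_Y$. A second hidden common cause, however weak, generally destroys this independence. So does a direct effect of $X$ on $Y$. We remove the assumption.

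**Definition 1** *An* arc *is a random vector $S=(T,v(T))$, where $T$ has a density $s$ on a compact interval $I=[t_0,t_1]$ and $s,v\in C^\infty(I)$. We require that $s>0$ in the interior and that $s$ vanishes at $t_j$ to a finite order $m_j-1\ge0$, for $j=0,1$. A random vector $N=(N_X,N_Y)$ is a* regular noise *if its characteristic function $\varphi$ is $C^\infty$ on $\mathbb R^2\setminus\{0\}$. Our model is*

$$(X,Y)=S+N,\qquad S\perp\!\!\!\perp N. \tag{2}$$

*Two models are* equivalent *if $\tilde S\overset d=S+\tau$ and $\tilde N\overset d=N-\tau$ for some $\tau\in\mathbb R^2$.*

Uniform and truncated Gaussian confounders are allowed. Every noise with all moments is regular, and so are bivariate Student and Cauchy noise. For centered noise, equivalence forces $\tau=0$.

**Definition 2** *An arc is* admissible *if*

*(A1) $v'(t_0)\ne v'(t_1)$, and $v''\neq0$ at one endpoint at least;*

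*(A2) $v'$ attains its maximum, or its minimum, at a single point $t_*$, and $v''\ne0$ on a punctured neighbourhood of $t_*$ in $I$.*

These conditions hold whenever $v''$ has no zero. They also hold if the zeros of $v''$ are simple and interior, and $v'$ takes distinct values at these zeros and the endpoints. Such $v$ form an open dense subset of $C^\infty(I)$, and they need not be invertible.

We show that an admissible arc is identified among all arcs, provided the characteristic function of the noise is nonzero at one frequency that depends only on the arc. In the scaling of Janzing et al., the whole model is therefore determined exactly for every $\ell$ beyond a finite threshold. The earlier theorems allow less smoothness and unbounded $T$, so our hypotheses do not contain theirs. Section 4 shows that, with dependent noise, the restriction on the support cannot simply be dropped.

The idea of separating a two-dimensional convolution through the irreducible sheets of complex zeros of its transform is due to Lane and Bates [1987]. Chen and Fiddy [1994] use the real points of these sheets, taking irreducibility as an assumption. Kobayashi [1989] and Bianchi [2016] recover convex bodies from the asymptotics of such zeros, and Bianchi points out the difficulty of finding explicit conditions for irreducibility. Our contribution is to prove, for admissible arcs, that there is essentially one sheet, that it contains a real frequency, and that it determines the arc.

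Section 2 proves the main theorem. Section 3 treats several confounders and direct effects, Section 4 gives counterexamples under weaker hypotheses, and Section 5 concludes.

## 2 Exact identifiability

We first indicate why independence should be dispensable. Let $w=v^{-1}$ and $\beta_y=-w'(y)$. In the limit studied by Janzing et al., $X-\ell w(y)$ given $Y=\ell y$ behaves like $N_X+\beta_yN_Y$. Since

$$\mathbb E(N_X+\beta N_Y)^n=\sum_k\binom nk\beta^k\,\mathbb E(N_X^{n-k}N_Y^k),$$

their Vandermonde argument yields mixed moments as well. This reasoning is only asymptotic, and the exact statement needs a different method.

Put $\gamma(t)=(t,v(t))$ and

$$F(\zeta)=\mathbb E\,e^{\zeta\cdot S}=\int_Ie^{at+bv(t)}s(t)\,dt,\qquad \zeta=(a,b)\in\mathbb C^2 .$$

This entire function satisfies $F(0)=1$, $F(\bar\zeta)=\overline{F(\zeta)}$ and $|F(\zeta)|\le e^{C|\operatorname{Re}\zeta|}$. Objects belonging to a second model carry a tilde. Two models have the same observed distribution exactly when

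$$F(i\xi)\varphi(\xi)=\tilde F(i\xi)\tilde\varphi(\xi)\qquad(\xi\in\mathbb R^2). \tag{3}$$

A *component* is an irreducible component of the analytic set $\{F=0\}$. There are at most countably many. An entire function that vanishes on a nonempty open piece of a component vanishes on all of it. A *regular zero*, meaning one where $\nabla F\neq0$, lies on exactly one component.

The functions $\varphi,\tilde\varphi$ need not extend to complex arguments. Nevertheless, (3) constrains the complex zeros.

**Lemma 1** *Let $\tilde F$ be entire, and suppose $\tilde F(i\xi)=h(\xi)F(i\xi)$ for real $\xi$ near $\xi_0$, with $h\in C^\infty$. Then $\tilde F$ vanishes on every component through $i\xi_0$.*

Proof: Let $\mathcal O$ be the ring of convergent power series at $i\xi_0$, with maximal ideal $\mathfrak m$. Replacing $h$ by its Taylor polynomials shows that $\tilde F\in F\mathcal O+\mathfrak m^n$ for every $n$. The ring is Noetherian and local, so Krull's intersection theorem gives $\tilde F\in F\mathcal O$. Hence $\tilde F$ vanishes on $\{F=0\}$ near $i\xi_0$. □

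Call $\theta\in\mathbb R^2$ *nondegenerate* if the critical points $t_2,t_3,\dots$ of $\phi=\theta\cdot\gamma$, if any, are interior and nondegenerate. Write $P_j=\gamma(t_j)$ for all $j$, and $\Lambda_j(\zeta)=a+bv'(t_j)$ for $j=0,1$. Set $h_j=m_j$ for $j=0,1$ and $h_j=1/2$ for $j\ge2$. The next two lemmas are proved in the Appendix.

**Lemma 2** *Let $S$ be an arc and $\theta$ nondegenerate.*

*(a) There are constants $c_j\ne0$, with $\operatorname{Re}c_j>0$ for $j\ge2$, such that for every $A>0$, as $r\to\infty$,*

$$F(\zeta)=\sum_j(1+o(1))E_j(\zeta),\qquad E_j(\zeta)=c_jr^{-h_j}e^{\zeta\cdot P_j},$$

*uniformly on $|\zeta-ir\theta|\le A\log r$.*

*(b) If $\phi$ attains its minimum and its maximum at one point each, there is $A_0$ such that all sufficiently large zeros of $z\mapsto F(z\theta)$ satisfy $|\operatorname{Re}z|\le A_0\log|\operatorname{Im}z|$.*

*(c) If $\phi'>0$ on $I$, then $F=e^{\zeta\cdot P_0}B_0+e^{\zeta\cdot P_1}B_1$ on the line $\zeta=z\theta$, with asymptotic expansions*

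$$B_j\sim\alpha_j\Lambda_j^{-m_j}\exp\Big(\sum_{n\ge1}q_{j,n}\Lambda_j^{-2n}\Big)\qquad(|z|\to\infty,\ z\in\mathbb C).$$

*Here $\alpha_j\ne0$, the $q_{j,n}(\zeta)$ are homogeneous polynomials of degree $n$, and neither depends on $\theta$. With $m=m_0$ and $\kappa=v''(t_0)$,*

$$q_{0,1}\equiv\tfrac12m(m+1)\kappa b,\qquad q_{0,2}\equiv\tfrac14m(m+1)(2m+3)\kappa^2b^2\pmod{\Lambda_0}. \tag{4}$$

**Lemma 3** *Let $S$ be admissible. There are a component $Z$ and a polynomial $p$ such that $G=F/p$ is entire and vanishes exactly on $Z\cup\bar Z$, with multiplicity one. Here $\bar Z$ is the complex conjugate of $Z$, possibly equal to $Z$.*

To apply Lemma 1, we need a real frequency on this component.

**Lemma 4** *If $S$ is admissible, then $i\xi_S\in Z$ for some $\xi_S\in\mathbb R^2\setminus\{0\}$.*

Proof: Suppose not. Then $G(i\xi)\ne0$ for all real $\xi$, so $G(i\xi)$ has a continuous argument $\Phi(\xi)$ on $\mathbb R^2$.

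We first bound changes of argument by Backlund's classical device. The estimate for division by a polynomial, $|G(\zeta)|\le C\sup_{|\eta|\le1}|(pG)(\zeta+\eta)|$ [Hörmander, 1990, Section 7.3], gives $|G(\zeta)|\le Ce^{C|\operatorname{Re}\zeta|}$. Suppose $G$ has no zero on a segment $[\zeta,\zeta']$, and put $g(z)=G(\zeta+z(\zeta'-\zeta))/G(\zeta)$. Jensen's formula for $g(z)+\overline{g(\bar z)}$ on $|z|\le2$ bounds the number of zeros of $\operatorname{Re}g$ in $[0,1]$. Between consecutive zeros, $\arg g$ changes by at most $\pi$. So $\arg G$ changes along the segment by at most

$$C\big(1+|\operatorname{Re}\zeta|+|\zeta'-\zeta|+\log^+|1/G(\zeta)|\big). \tag{5}$$

Let $\Theta$ be the open interval of unit vectors with $\theta\cdot\gamma'>0$ on $I$. By (A1), $\Lambda_1/\Lambda_0$ is positive and injective on $\Theta$. Thus, for all $\theta\in\Theta$ with at most one exception, $|B_0/B_1|(ir\theta)$ has a limit in $[0,\infty]\setminus\{1\}$ as $r\to\infty$. If $j$ is the dominant index, then $\Phi(r\theta)=r\,\theta\cdot P_j+O(1)$ and $\log^+|1/G(ir\theta)|=O(\log r)$. By (5), every unit vector $\theta'$ satisfies

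$$\limsup_{r\to\infty}\big|\Phi(r\theta')/r-\theta\cdot P_j\big|\le C|\theta'-\theta|. \tag{6}$$

Since $\theta\cdot(P_1-P_0)>0$ on $\Theta$, (6) forces $j$ to be the same throughout $\Theta$. Replacing $S$ by $-S$ if necessary, assume $j=0$.

The endpoints of $\Theta$ are orthogonal to $(1,\max v')$ and to $(1,\min v')$. One of them, $\theta_*$, therefore has $\theta_*\cdot\gamma'(t_0)>0$. Since $\theta_*\cdot\gamma$ is nondecreasing, there is $\delta>0$ such that, for $\theta'$ near $\theta_*$, all critical values of $\theta'\cdot\gamma$ exceed $\theta_*\cdot P_0+\delta$. By Sard's theorem, there are nondegenerate $\theta'$ arbitrarily near $\theta_*$ that have a critical point. Fix one, with $C|\theta'-\theta_*|<\delta$, and let $\omega$ be its smallest critical value.

For a large fixed $x>0$, Lemma 2(a) shows that $F((-x+ir)\theta')$ is dominated, as $r\to\infty$, by the terms $j\geq2$ with critical value $\omega$. These do not cancel, because $\operatorname{Re}c_j>0$. Along this line, $\arg G=\omega r+O(1)$ and $\log^+|1/G|=O(\log r)$.

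Apply the argument principle to $G(z\theta')$ on the rectangle $[-x,0]\times[r_0,r]$, choosing horizontal sides free of zeros. The number of zeros inside is nonnegative, and by (5) the horizontal sides contribute $O(\log r)$. Hence $\Phi(r\theta')\ge\omega r-O(\log r)$. This contradicts (6) as $\theta\to\theta_*$. □

**Lemma 5** *Let $S$ be admissible and $\tilde S$ any arc. If $\tilde F$ vanishes on $Z$, then $\tilde S\overset d=S+\tau$ for some $\tau\in\mathbb R^2$.*

Proof: By conjugation $\tilde F$ also vanishes on $\bar Z$, so $p\tilde F/F=\tilde F/G$ is entire. After reflecting both arcs if necessary and translating $\tilde S$, we may assume $\kappa=v''(t_0)\ne0$ and $\tilde P_0=P_0$.

Let $\theta=(1,\beta)$, with $\beta$ so small that Lemma 2(c) applies to both arcs. Put $L=\theta\cdot(P_1-P_0)>0$ and $R(z)=-B_0(z\theta)/B_1(z\theta)$. Since $p(0)\ne0$, every large zero of $F(z\theta)$ is a zero of $\tilde F(z\theta)$. It therefore satisfies

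$$e^{zL}=R(z),\qquad e^{z\tilde L}=\tilde R(z). \tag{7}$$

Let $Cz^{m_1-m_0}$ be the leading term of $R$, and take solutions $w_n\to\infty$ of $e^{wL}=Cw^{m_1-m_0}$. Then, locally uniformly in $u$,

$$e^{-(w_n+u)\theta\cdot P_0}F((w_n+u)\theta)/B_0(w_n\theta)\longrightarrow1-e^{uL}.$$

By Hurwitz's theorem, $F(z\theta)$ has zeros $z_n\to\infty$ and $z_n'=z_n+2\pi i/L+o(1)$. Since $\tilde R(z_n')/\tilde R(z_n)\to1$, (7) shows that $k=\tilde L/L$ is a positive integer. By continuity, $k$ does not depend on $\beta$.

Now $\tilde R(z_n)=R(z_n)^k$, so the expansions of $\tilde R$ and $R^k$ agree for every small $\beta$. They therefore agree as series of homogeneous rational functions of $\zeta$. Since $\Lambda_0$ and $\Lambda_1$ are not proportional, the leading terms give $\tilde\Lambda_j=\Lambda_j$ and $\tilde m_j=km_j$. The other terms give

$$(\tilde q_{0,n}-kq_{0,n})\Lambda_1^{2n}=(\tilde q_{1,n}-kq_{1,n})\Lambda_0^{2n}.$$

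Both brackets have degree $n<2n$, so both vanish. Using (4) and $\tilde m=km$, we get

$$(\tilde m+1)\tilde\kappa=(m+1)\kappa,\qquad(\tilde m+1)(2\tilde m+3)\tilde\kappa^2=(m+1)(2m+3)\kappa^2 .$$

Dividing the second equation by the square of the first gives $2+\frac1{\tilde m+1}=2+\frac1{m+1}$. Hence $k=1$.

It follows that $\tilde L=L$, and that $\tilde B_j$ and $\alpha B_j$ have the same expansion for $j=0,1$, where $\alpha=\tilde\alpha_0/\alpha_0$. Consider $p\,(\tilde F/F-\alpha)$ on the line $z\theta$. It is an entire quotient of functions of order at most one, so it has order at most one. It tends to zero on the four diagonal rays, where one exponential dominates. By the Phragmén–Lindelöf principle and Liouville's theorem, it vanishes identically. Setting $z=0$ gives $\alpha=1$. Thus $\tilde F=F$ on an open subset of $\mathbb R^2$, and hence everywhere. □

**Theorem 1** *Let $S$ be an admissible arc, $\tilde S$ any arc, and $N,\tilde N$ regular noises. The coordinates of each noise may be arbitrarily dependent.*

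*(i) If $S+N\overset d=\tilde S+\tilde N$ and $\tilde\varphi(\xi_S)\ne0$, the two models are equivalent. In particular, identifiability holds at every noise level among noises whose characteristic functions have no zeros.*

*(ii) Let $N,\tilde N$ be centered, let $\mathbb E|\tilde N|\le K$, and let $\ell>K|\xi_S|$. If $\ell S+N\overset d=\tilde S+\tilde N$, then $\tilde S\overset d=\ell S$ and $\tilde N\overset d=N$.*

Proof: (i) By (3), Lemma 1 applies at $\xi_S$ with $h=\varphi/\tilde\varphi$. So $\tilde F$ vanishes on $Z$, and Lemma 5 gives $\tilde F=e^{\zeta\cdot\tau}F$. Since $F(i\xi)\neq0$ on a dense set, (3) gives $\varphi=e^{i\xi\cdot\tau}\tilde\varphi$.

(ii) The arc $\ell S$ is admissible and has transform $F(\ell\zeta)$, so we may take $\xi_{\ell S}=\xi_S/\ell$. We have $|\tilde\varphi(\xi_S/\ell)-1|\le K|\xi_S|/\ell<1$, so (i) applies. Centering gives $\tau=0$. □

Part (ii) is the regime of Janzing et al. Given any bound $K$ on $\mathbb E|N|$, the observed distribution at a single scale $\ell>K|\xi_S|$ determines the joint noise law without error. Zeros of $\varphi$ are allowed here, so uniform noise is covered. The noise may also contain any number of further weak confounders.

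## 3 Identifying Several Confounders and Direct Effects

Each confounder contributes its own component to the zero set. This lets us separate confounders of comparable strength.

**Theorem 2** *Suppose that*

$$S_1+\dots+S_J+N\overset d=\tilde S_1+\dots+\tilde S_{\tilde J}+\tilde N,$$

*with independent summands on each side. Let all $S_j,\tilde S_k$ be admissible arcs, and let $N,\tilde N$ be regular noises whose characteristic functions have no zeros. Then $J=\tilde J$. After renumbering, corresponding summands have the same law up to translation.*

Proof: By symmetry assume $J\ge\tilde J$. The case $J=0$ is trivial. Otherwise, Lemma 1 at $\xi_{S_1}$ shows that $\prod_k\tilde F_k$ vanishes on the component $Z$ of $S_1$. Thus $\tilde J\geq1$, and since $Z$ is irreducible, one factor $\tilde F_k$ vanishes on it. By Lemma 5, $\tilde S_k$ is a translate of $S_1$ in law. Absorb the translation into $\tilde N$, cancel $F_1(i\xi)$ on the dense set where it is nonzero, and conclude by induction. □

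**Corollary 1** *Consider the models*

$$X=T+N_X,\qquad Y=cX+v(T)+N_Y,$$

*where $(T,v(T))$ is an admissible arc, independent of a regular noise $(N_X,N_Y)$ whose characteristic function has no zeros. Suppose $N_X$ and $N_Y$ have finite variances, are uncorrelated, and $\operatorname{Var}N_X>0$. Within this class, the distribution of $(X,Y)$ determines the causal effect $c$.*

Proof: The model has the form (2), with the admissible arc $(T,cT+v(T))$ and the noise $(N_1,N_2)=(N_X,cN_X+N_Y)$. Theorem 1(i) determines this noise up to translation, and $c=\operatorname{Cov}(N_1,N_2)/\operatorname{Var}N_1$. □

## 4 Examples

**Example 1: a condition on the noise is needed.** A sum $S+\tilde S$ of two different independent arcs can be read with either summand as the noise. This is consistent with Theorem 1, because the characteristic function of $S$ vanishes at $\xi_S$.

**Example 2: equal end slopes.** Let $v(t+1)=v(t)+d$, let $s(t)\propto e^t$ on $[0,1]$, and let $U$ be an independent Bernoulli variable with mean $e/(1+e)$. The characteristic function of $U$ has no zeros. Yet $S+U\cdot(1,d)$ is itself a noise-free arc, with density proportional to $e^t$ on $[0,2]$. This covers affine $v$. It also covers $v(t)=\cos2\pi t$, which violates only the condition $v'(t_0)\ne v'(t_1)$.

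**Example 3: unbounded confounders.** For standard normal $T$, the vectors $(T,\pm T^2)$ have all moments and the characteristic functions

$$(1\mp2i\xi_2)^{-1/2}\exp\big(-\xi_1^2/(2\mp4i\xi_2)\big),$$

which have no zeros. Independent copies can be exchanged as in Example 1. So Theorem 1(i) fails for Gaussian $T$, even with non-vanishing curvature.

**Example 4: finitely many moments do not suffice.** For every $n\geq1$ and $\epsilon>0$, we construct inequivalent models with the same observed distribution, admissible arcs, and centered noises having $n$ moments and mean norm below $\epsilon$.

Take an admissible arc for which the real zeros of $F(i\xi)$ are isolated. Replacing $s$ by $s\,e^{\lambda\cdot\gamma}/F(\lambda)$ achieves this for almost every $\lambda\in\mathbb R^2$, by Sard's theorem for the map $\operatorname{Re}$ on $\{F=0\}$.

Let $\tilde N$ have an even density $\tilde f\asymp(1+|x|)^{-n-3}$, with $\tilde\varphi$ compactly supported and $\mathbb E|\tilde N|<\epsilon$. To obtain one, convolve $(1+|x|)^{-n-3}$ with a nonnegative even band-limited Schwartz function, normalize and rescale. Let $\chi$ be an even smooth cutoff equal to one on the support of $\tilde\varphi$.

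Choose a real $\psi\in C_c^\infty(t_0,t_1)$, $\psi\neq0$, such that $\Delta(\xi)=\int e^{i\xi\cdot\gamma}\psi\,dt$ vanishes to high order at $0$ and at the zeros of $F(i\xi)$ in the support of $\chi$. These are finitely many linear conditions. By the Łojasiewicz inequality, $\chi\Delta/F(i\xi)$ is then $C^{n+3}$. It is therefore the Fourier transform of a real function $g=O((1+|x|)^{-n-3})$ with $\int g=0$ and $\int xg=0$.

For small $\delta>0$, the function $f=\tilde f+\delta\,\tilde f*g$ is a centered density of the required kind. Its characteristic function satisfies $F(i\xi)\varphi=(F(i\xi)+\delta\Delta)\tilde\varphi$. This is (3) for the arc with density $\tilde s=s+\delta\psi$ on the same curve.

## 5 Conclusion and Future Work

For a bounded smooth confounder, curvature can replace the independence of the noise terms. The approximate recovery of Janzing et al. becomes exact at a finite scale and extends to the full joint noise law.

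The results concern population distributions, and the proof gives no explicit bound on $|\xi_S|$. It would be useful to have such a bound, an estimator with rates, and a version for curves that are not graphs.

## Appendix: proofs of Lemmas 2 and 3

### Proof of Lemma 2

(a) Write $\zeta=ir\theta+\eta$, so that $F(\zeta)=\int e^{ir\phi}g_\eta\,dt$ with $g_\eta=e^{\eta\cdot\gamma}s$. Take a partition of unity. Use the stationary phase expansion near the critical points [Hörmander, 1990, Theorem 7.7.5] and integration by parts elsewhere.

The remainder of order $n$ is $O(r^{-n})$ times finitely many derivatives of $g_\eta$. These derivatives are $O(r^{C})$, and each $|E_j|$ is at least $r^{-C}$, with $C$ depending on $A$ but not on $n$. So the remainder is negligible for large $n$.

At a critical point the leading term is $E_j$, with $c_j=s(t_j)\sqrt{2\pi/|\phi''(t_j)|}\,e^{\pm i\pi/4}$. At an endpoint the first nonzero term is $E_j$, with $c_j=\pm s^{(m_j-1)}(t_j)(i\phi'(t_j))^{-m_j}$. Later terms involve only derivatives of $g_\eta$ at $t_j$, so they are $E_j\cdot O((\log r)^{C'}/r)$.

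(b) Let $\operatorname{Re}z\le0$ and let $\phi$ be minimal at $t_j$. For large $|z|$, the part of the integral smoothly localized near $t_j$ has modulus at least $c|z|^{-h_j}|e^{z\phi(t_j)}|$. At an endpoint this follows by integration by parts. At a critical point it follows from the Morse lemma and the formula

$$\int e^{zx^2}g(x)\,dx=(-\pi/z)^{1/2}\big(g(0)+O(1/|z|)\big),$$

which holds uniformly in $\operatorname{Re}z\le0$ for $g\in C_c^\infty$, by Parseval's identity. The rest of the integral is $O(e^{\delta\operatorname{Re}z}|e^{z\phi(t_j)}|)$ for some $\delta>0$. At a zero, therefore, $\delta|\operatorname{Re}z|\le h_j\log|z|+O(1)$. For $\operatorname{Re}z\ge0$, use the maximum of $\phi$.

(c) Integrating by parts $n$ times gives two boundary expansions and a remainder $O(|z|^{-n}\max_{j=0,1}|e^{z\phi(t_j)}|)$, because $\phi$ is monotone. Assigning the remainder to the larger exponential gives expansions valid in all directions.

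We compute the coefficients at $t_0$ by Laplace's method for real $z\to-\infty$. Expand

$$s(t_0+x)\exp\big(b[v(t_0+x)-v(t_0)-v'(t_0)x]\big)$$

in powers of $x$, and use $\int_0^\infty e^{\Lambda_0x}x^{k-1}dx=(k-1)!\,(-\Lambda_0)^{-k}$. Relative to the leading term, we obtain multiples of $b^l\Lambda_0^{-k}$ with $k\ge2l$. Such a term has degree $-n=l-k$ and a pole of order $k\le2n$. Taking the formal logarithm preserves this bound and gives the stated form.

The terms with $k=2n$ arise only from $x^{m-1}\exp(\kappa bx^2/2)$. With $y=\kappa b/(2\Lambda_0^2)$, they are

$$1+m(m+1)\,y+\tfrac12m(m+1)(m+2)(m+3)\,y^2+\cdots$$

The logarithm is $m(m+1)y+m(m+1)(2m+3)y^2+\cdots$, which proves (4). The endpoint $t_1$ is treated in the same way. □

### Proof of Lemma 3

We compare $\{F=0\}$ at high frequency with the connected surface $1+e^{w_1}+e^{w_2}=0$. This local model is familiar from pair-of-pants decompositions of algebraic hypersurfaces [Mikhalkin, 2004].

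**Step 1: choice of direction.** Replacing $v$ by $-v$ if necessary, let $t_*$ be the unique maximizer of $v'$. Take $\theta=(c,-1)$ with $c$ slightly below $v'(t_*)$. By (A2), $\theta$ is nondegenerate and one of two cases holds.

1. The point $t_*$ is an endpoint. There is one critical point, and $P_0,P_1,P_2$ are not collinear.
2. The point $t_*$ is interior. There are two critical points, and $P_0,P_1$ lie strictly on opposite sides of the line $P_2P_3$. Both critical values lie strictly between $\phi(t_0)$ and $\phi(t_1)$, with $\phi(t_0)<\phi(t_1)$.

Indeed, as $c\uparrow v'(t_*)$, the critical points tend to $t_*$ and $\phi$ tends to a strictly increasing function. The line through the two points $P_j$ that tend to $\gamma(t_*)$ tends to the tangent there, which is a level line of the limiting linear form. In both cases $\phi$ has a unique minimizer and a unique maximizer, so Lemma 2(b) applies. We fix $c$ until Step 4.

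**Step 2: three terms.** Let $E$ be the sum of three terms $E_j$ whose points $P_j$ are not collinear, and let $M$ be the sum of their moduli. The three moduli are equal exactly when $\operatorname{Re}\zeta$ equals a certain vector $\eta_r=O(\log r)$. Let $D_r\subset\mathbb C^2$ be convex sets such that

- $\zeta\in D_r$ implies $\eta_r+i\operatorname{Im}\zeta\in D_r$;
- for each fixed $C$, $F=E+o(M)$ uniformly within distance $C$ of $D_r$.

We claim that, for large $r$, *all zeros of $F$ in $D_r$ are regular and lie on one component.*

First, let $\zeta$ be within bounded distance of $D_r$, with $E(\zeta)=o(M(\zeta))$. The vectors $(1,P_j)$ are linearly independent and $(E,\nabla E)=\sum_jE_j\,(1,P_j)$. Hence $|\nabla E(\zeta)|/M(\zeta)$ is bounded below. In suitable unitary coordinates $(x,y)$ centered at $\zeta$, both $E/M(\zeta)$ and $F/M(\zeta)$ have the form

$$\lambda x+O(|x|^2+|y|^2)+o(1)$$

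on the unit ball, with $\lambda$ bounded below. By Rouché's theorem there is a fixed $\rho>0$ such that, for every $|y|<\rho$, each function has exactly one zero in $|x|<\rho$, and this zero is simple. Its zero set in the polydisc is thus a graph over a disc. We obtain the following local statement.

(L) Both $E$ and $F$ have a zero within $o(1)$ of $\zeta$. The zeros of $F$ within distance $\rho$ of $\zeta$ are regular and lie on one component.

Second, any two zeros $\zeta,\zeta'$ of $E$ are joined in $\{E=0\}$ by a path within bounded distance of the polygonal line through

$$\zeta,\quad\eta_r+i\operatorname{Im}\zeta,\quad\eta_r+i\operatorname{Im}\zeta',\quad\zeta' .$$

To see this, take as affine coordinates $w_1,w_2$ the logarithms of two of the terms divided by the third. The linear part of this change of coordinates is real and independent of $r$. The plane $\operatorname{Re}\zeta=\eta_r$ becomes $\operatorname{Re}w=0$. The set $\{E=0\}$ becomes the set of all $(\log x,\log(-1-x))$ with $x\ne0,-1$, all branches included.

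If $x$ is near $0$, $-1$ or $\infty$, move it radially away from that point into a fixed compact subset of $\mathbb C\setminus\{0,-1\}$. Then $\operatorname{Im}w$ changes by $O(1)$, while $\operatorname{Re}w$ moves towards the origin within $O(1)$ of a ray. A path of bounded length leads on to $x=e^{2\pi i/3}$. The points above this $x$ form a coset of $(2\pi i\mathbb Z)^2$ in $\{\operatorname{Re}w=0\}$. Neighbouring points of the coset are joined by lifts of two fixed loops around $0$ and $-1$. This gives the path.

Now take two zeros of $F$ in $D_r$. By (L), there are zeros of $E$ within $o(1)$ of them. Join these by such a path, which stays within bounded distance of $D_r$. The component given by (L) is locally constant along the path. This proves the claim.

**Step 3: all large zeros on one line.** For a sufficiently large constant $A$, let

$$Q_r=\{|\operatorname{Re}\zeta|<A\log r,\ |\operatorname{Im}\zeta-r\theta|<A\log r\}.$$

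In case 1, put $U_r=Q_r$. By Lemma 2(a), Step 2 applies to $U_r$. By (L), $U_r$ contains a zero of $F$ near $\eta_r+ir\theta$.

In case 2, put

$$D_r^0=Q_r\cap\{|E_1|<r^{-1/4}|E_2|\},\qquad D_r^1=Q_r\cap\{|E_0|<r^{-1/4}|E_2|\},$$

and $U_r=D_r^0\cup D_r^1$. Both sets are convex. We check that Step 2 applies to $D_r^0$ with the terms $0,2,3$. Its second hypothesis follows from Lemma 2(a). For the first, note that

$$\eta_r\cdot(P_3-P_2)=O(1),\qquad\eta_r\cdot(P_0-P_2)=(m_0-\tfrac12)\log r+O(1).$$

Since $P_1$ and $P_0$ are on opposite sides of $P_2P_3$, the quantity $\eta_r\cdot(P_1-P_2)$ is bounded above. So $|E_1/E_2|=O(r^{-1/2})$ on $\operatorname{Re}\zeta=\eta_r$, as required. Likewise, Step 2 applies to $D_r^1$ with the terms $1,2,3$.

The sum $E_2+E_3$ vanishes at some point $ir\theta+O(1)$, where $E_0$ and $E_1$ are $O(r^{-1/2}|E_2|)$. By (L), $F$ has a zero nearby, and this zero lies in $D_r^0\cap D_r^1$.

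In both cases, then, $U_r$ contains zeros of $F$ for large $r$, and they are all regular and on one component $Z_r$. A point of $U_r$ lies in $U_{r'}$ for all $r'$ near $r$. So $Z_r$ is locally constant in $r$, and equals a single component $Z(c)$ for all large $r$.

Let $z=x+ir$ be a zero of $F(z\theta)$ with $r$ large. By Lemma 2(b), $z\theta\in Q_r$. In case 2, the inequalities $\phi(t_0)<\phi(t_2)<\phi(t_1)$ give $z\theta\in D_r^0$ if $x\le0$, and $z\theta\in D_r^1$ if $x\ge0$. Conjugation handles negative $r$. Hence all but finitely many zeros of $F$ on the line $\mathbb C\theta$ are regular and lie on $Z(c)\cup\overline{Z(c)}$.

**Step 4: the remaining zeros are algebraic.** There are at most countably many components, so some $Z$ equals $Z(c)$ for uncountably many $c$. Remove $Z\cup\bar Z$, with multiplicity one, from the divisor of $F$. By Jensen's formula, the counting function of the remainder has order at most one.

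By the theorem of Lelong and Stoll, a positive divisor on $\mathbb C^n$ whose counting function has finite order is the divisor of an entire function of that order [Lelong and Gruman, 1986, Chapter 3]. Let $H$ be such a function for the remainder. It satisfies $H(0)\ne0$.

By Step 3, $H$ has finitely many zeros on each of uncountably many lines through the origin. For some $d$, it has at most $d$ zeros on infinitely many of them. By Hadamard's factorization theorem, on each of these lines $\mathbb C\zeta$ there is a $\lambda$ with

$$(\partial_z-\lambda)^{d+1}H(z\zeta)=0\quad\text{for all }z. \tag{8}$$

The Taylor coefficients of (8) in $z$ are homogeneous polynomials in $(\lambda,\zeta)$. They define an infinite algebraic subset of $\mathbb P^2$, which must contain a curve. Each $\zeta$ admits at most one $\lambda$, and $\zeta=0$ forces $\lambda=0$. So the curve misses $[1:0:0]$ and meets every line through that point at most once. It therefore has degree one, and is the graph of a linear form $\lambda(\zeta)$.

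By (8), $p=e^{-\lambda(\zeta)}H$ is a polynomial of degree at most $d$ on every line through the origin. Hence $p$ is a polynomial, and $G=F/p$ has the required zeros. □
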